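# SHORT RECURRENCES ARE NEARLY OPTIMAL FOR STRONGLY MONOTONE NONLINEAR SYSTEMS IN EXACT ARITHMETIC

Claude

*Autonomous unpublished manuscript*

**Abstract**

Derivative-free conjugate gradient methods form each direction from the current residual and a few earlier directions. We determine how fast such recurrences can be, up to an arbitrarily small loss in the exponent. Let $F$ be continuously differentiable, and let all its Jacobians have numerical range in a compact convex set $\Omega$ that is symmetric about the real axis and omits the origin. Let $g$ be the value at the origin of the Green function of $\mathbb C\setminus\Omega$. For $0<\delta\le 1/2$, we construct a recurrence that keeps $O(\delta^{-2}\log(1/\delta))$ directions, whatever the dimension and the conditioning. From any starting point, it reduces the residual by a factor $\varepsilon$ in $O_\delta((1+1/g)^{1+\delta}\log(1/\varepsilon))$ evaluations. In high dimension, every deterministic method needs $g^{-1}\log(1/\varepsilon)$ evaluations in the worst case, even with unlimited storage and affine $F$. The coefficients of the recurrence are fixed in advance from $\Omega$ and $\delta$. All results assume exact arithmetic.

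2020 *Mathematics subject classification*: primary 65H10; secondary 65Y20, 90C56.

*Keywords and phrases*: nonlinear systems of equations, conjugate gradient method, short recurrence, numerical range, evaluation complexity.

## 1. Introduction

We study the system

$$F(x)=0,\qquad x\in\mathbb R^n, \tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^n$ has a continuous Jacobian $J(x)$, only values of $F$ are available, and only a few vectors can be stored. Many methods for this setting have the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_k=-F(x_k)+\sum_{i=1}^m\beta_{k,i}d_{k-i}, \tag{1.2}$$

with $d_j=0$ for $j<0$ and steplengths of either sign.

The spectral residual method of La Cruz *et al.* [15] has $m=0$. Cheng *et al.* [10] introduced conjugate gradient directions into this framework, and the method of Fang and Ni [13] is an instance of (1.2) with $m=1$. The purpose of the extra term is to obtain the speed of conjugate gradients with little storage. The theory in [13] gives no rate: either $\liminf\|F(x_k)\|=0$, or $F^TJF$ vanishes at every limit point. Grapiglia and Chorobura [14] later bounded the number of evaluations used by nonmonotone residual methods. We ask whether a recurrence of fixed length can compete with the best method that has unlimited storage.

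Linear systems suggest what speed to aim for. Write $W(A)=\{v^*Av:v\in\mathbb C^n,\ \|v\|=1\}$. Throughout, $\Omega\subset\mathbb C$ is a compact convex set with more than one point, symmetric about the real axis, with $0\notin\Omega$. Let $g_\Omega$ be the Green function of its complement with pole at infinity, and put

$$g=g_\Omega(0),\qquad N=1+1/g .$$

If $W(A)\subset\Omega$, Faber polynomials reduce the residual of $Ax=b$ by a factor $O(e^{-kg})$ in $k$ steps [3, 11]. Although exact residual minimisation generally needs long recurrences [12], a fixed polynomial can be applied factor by factor with little storage. That argument uses the fact that the factors commute, and it does not carry over to nonlinear maps.

For nonlinear maps with condition number $\kappa$, the classical global bounds are of order $\sqrt\kappa$ for gradients of strongly convex functions [21] and of order $\kappa$ for strongly monotone maps [24]. Altschuler and Parrilo [1] obtained about $\kappa^{0.79}$ for gradients with $m=0$ and predetermined steplengths. Azizian *et al.* [2] exploited the shape of the spectrum, with local guarantees for nonlinear maps; see also [6] for the numerical range. Lee *et al.* [16] proved global acceleration when a gradient part of $F$ and the remainder can be evaluated separately.

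We assume that $W(J(x))\subset\Omega$ for all $x$. This holds for some $\Omega$ exactly when $F$ is Lipschitz and $F$ or $-F$ is strongly monotone. We prove that, in exact arithmetic, a recurrence (1.2) with $m=O(\delta^{-2}\log(1/\delta))$ halves the residual every $O_\delta(N^{1+\delta})$ steps. The main point is that **$m$ does not depend on $\Omega$**. Thus bounded storage costs an arbitrarily small amount in the exponent of the optimal complexity, for every such numerical range.

The proof has two parts. First, we build a fast method from nested regularised problems, in the spirit of [18]. Its analysis uses the multiplier technique of [17, 19, 25], with a multiplier obtained from an extension to a half-plane (compare [9]). The depth of the nesting, and hence the storage, grows with the condition number. Second, we make all levels share the same vectors. A level scales down their contents, computes on top of them, records its answer and runs backwards. This combines Bennett's reversal [4], the reuse of occupied registers [5, 8], and the approximation of programs by a limiting process as in [7].

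Section 2 describes the method and puts it in the form (1.2). Section 3 proves the complexity bound. Section 4 gives the lower bound and an example. Vector norms are Euclidean. The letter $C$ denotes absolute constants, and subscripts indicate any further dependence.

## 2. Algorithm

If $z\in\Omega$, then $\operatorname{Re}z\in\Omega$. Hence $\Omega$ lies on one side of the imaginary axis. Multiplying $F$ and $\Omega$ by $\pm2^i$, with $i\in\mathbb Z$, changes neither $g$ nor the form of (1.2). We may therefore assume that

$$\mu:=\min_{z\in\Omega}\operatorname{Re}z>0,\qquad \tfrac14<\max_{z\in\Omega}|z|\le\tfrac12 . \tag{2.1}$$

Note that $\mu\in\Omega$. For $\rho>0$, let

$$\psi(\rho)=\max\{|\arg(z-\mu)|:z\in\Omega,\ |z-\mu|\ge\rho\},$$

with $\psi(\rho)=0$ if there is no such $z$. This function is nonincreasing and at most $\pi/2$.

Fix $0<\eta\le\eta_0$, where $\eta_0$ is a sufficiently small absolute constant. Set

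$$a=\lceil10\eta^{-2}\log(1/\eta)\rceil,\qquad \Lambda=e^{a\eta},\qquad \tau=\eta^3/\Lambda,\qquad \sigma=\eta^5/\Lambda,$$

$$T=\lceil6\sigma^{-1}\log\Lambda\rceil,\qquad \ell=\lceil6\log_2\Lambda\rceil,\qquad q=(T+1)\ell .$$

These numbers depend only on $\eta$, and

$$\Lambda^\eta\ge\eta^{-10},\qquad 2q\le C\Lambda\eta^{-7}\log^2(1/\eta)\le\Lambda^{1+\eta}. \tag{2.2}$$

For an angle $\varphi\in[\eta,\pi/2]$, let

$$\theta=1-\frac{\varphi+3\eta}{\pi},\qquad P(\zeta)=\prod_{i=0}^{a-1}\left(\frac{\zeta+\tau e^{i\eta}}{\zeta+\tau e^{(i+\theta)\eta}}\right)^2 . \tag{2.3}$$

In this formula $i$ is an integer index, so the zeros and poles are real. Such products are standard approximations to fractional powers [22]. Given $r>0$, define real numbers $p_0,p_1,\ldots$ and $r^+$ by

$$\sum_{k\ge0}p_kz^k=cP(1+2\sigma-z),\qquad c=\frac{r}{2P(2\sigma)},\qquad r^+=p_0+\frac r2 . \tag{2.4}$$

In particular, $\sum_kp_k=r/2$.

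The map $\Phi_j(x,b)$ below is designed to approximate the solution $u$ of $F(x+u)+r_ju=b$.

**Algorithm 2.1.**

*Step 0. Choice of the levels.* Let $r_0$ be the power of two in $(\mu/6,\mu/3]$. While $r_j<2$, put

$$\varphi_j=\min\{\pi/2,\ \eta\lceil\psi(r_j/\Lambda)/\eta\rceil+\eta\},$$

and let $p_{j,k}$ and $r_{j+1}$ be the numbers $p_k$ and $r^+$ for $(\varphi,r)=(\varphi_j,r_j)$. Let $D$ be the first index with $r_D\ge2$.

*Step 1. The innermost map.* Set $\Phi_D(x,b)=(b-F(x))/r_D$.

*Step 2. The other maps.* For $j<D$, set $\Phi_j(x,b)=u_T$, where $u_0,\ldots,u_T$ are computed in turn as follows. Put

$$b_k=b-\sum_{i=1}^kp_{j,i}u_{k-i}.$$

Obtain $u_k$ from $u=0$ by $\ell$ repetitions of

$$u\leftarrow u+\Phi_{j+1}(x+u,\ b_k-r_{j+1}u). \tag{2.5}$$

*Step 3. One cycle.* Starting from $x=x_0$, perform $h=\lceil4\log(2/r_0)\rceil$ updates $x\leftarrow x+\Phi_0(x,0)$. Call the result $x^+$.

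**Remark 2.2.** A direct implementation holds separate vectors for each of the $D$ levels, and $D$ is unbounded as $\mu\to0$. Lemmas 2.4 and 2.5 remove this dependence.

We first check that Step 0 terminates.

**Lemma 2.3.** *For $\operatorname{Re}\zeta\ge0$, we have $\Lambda^{-2\theta}\le|P(\zeta)|\le1$. Moreover,*

$$|p_k|\le ce^{-3\sigma k/2},\qquad \Lambda^{0.9}\le\tfrac14\Lambda^{2\theta}\le r^+/r\le\Lambda^2 . \tag{2.6}$$

**Proof.** Each quotient in (2.3) has modulus in $[e^{-\theta\eta},1]$, which gives the first assertion. Cauchy's estimate on the circle $|z|=1+2\sigma\ge e^{3\sigma/2}$ bounds $p_k$.

Let $S$ be the union of the intervals $\log\tau+[i\eta,(i+\theta)\eta]$ for $0\le i<a$. Then $S\subset[\log\tau,\log\eta^3]$ and

$$\log P(\zeta)=-2\int_S\frac{e^\xi}{\zeta+e^\xi}\,d\xi . \tag{2.7}$$

It follows that $P(2\sigma)\le e^{4\sigma/\tau}P(0)=e^{4\eta^2}\Lambda^{-2\theta}$ and $P(1+2\sigma)\ge e^{-2\eta^3}$. Thus $2p_0/r=P(1+2\sigma)/P(2\sigma)$ lies between $\Lambda^{2\theta}/2$ and $\Lambda^{2\theta}$. Since $1-2\eta\le2\theta\le2$, the bounds on $r^+/r$ follow. □

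We now consider computations with a point $x$ and

$$w=2a+5$$

vector registers $v_1,\ldots,v_w$. A *program* is a finite sequence of instructions of two kinds, with fixed real coefficients.

(i) A *linear instruction* replaces $(x,(v_i)_i)$ by $(x+\sum_k\lambda_kv_k,\ (\sum_kA_{ik}v_k)_i)$.

(ii) An *evaluation* replaces one register $v_i$ by $v_i+\lambda F(x)$.

For a state $s=(x,v_1,\ldots,v_w)$, write

$$|s|=\|x\|+\sum_i\|v_i\|,\qquad [s]=\|F(x)\|+\sum_i\|v_i\| .$$

An *operation* $\mathcal A$ assigns a map of states to every $n$ and every $1$-Lipschitz map $F:\mathbb R^n\to\mathbb R^n$, in such a way that

$$|\mathcal As-\mathcal As'|\le C_{\mathcal A}|s-s'|,\qquad |\mathcal As-s|\le C_{\mathcal A}[s],$$

with $C_{\mathcal A}$ independent of $n$ and $F$. Instructions are operations. Since $|[s]-[s']|\le|s-s'|$, compositions of operations are operations.

Let $\operatorname{dist}(\mathcal A,\mathcal A')$ be the least $\epsilon$ such that $|\mathcal As-\mathcal A's|\le\epsilon[s]$ for all $n$, $F$ and $s$. Composition is continuous for this distance, because

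$$\operatorname{dist}(\mathcal B'\mathcal A',\mathcal B\mathcal A)\le\operatorname{dist}(\mathcal B',\mathcal B)\bigl(1+C_{\mathcal A}+\operatorname{dist}(\mathcal A',\mathcal A)\bigr)+C_{\mathcal B}\operatorname{dist}(\mathcal A',\mathcal A). \tag{2.8}$$

The constants of $\mathcal A'$ and $\mathcal B'$ do not appear here.

Say that an operation *has cost $t$* if it is a limit of programs with at most $t$ evaluations. By (2.8), costs add under composition. An operation that is a limit of operations of cost $t$ also has cost $t$.

A *call of $\Phi_j$* is a map

$$v_k\leftarrow v_k+\lambda\Phi_j(x,v_i)\qquad(i\ne k,\ \lambda\in\mathbb R) \tag{2.9}$$

that leaves $x$ and all other registers unchanged, whatever they contain.

**Lemma 2.4.** *Every call of $\Phi_j$ is an operation of cost $(2q)^{D-j}$.*

**Proof.** A call of $\Phi_D$ is one evaluation and one linear instruction. Suppose that the assertion holds for $j+1$, and consider the call (2.9).

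We first count the vectors used in Step 2 at level $j$. The series $\sum_{l\ge1}p_{j,l}z^l$ equals $Q_1(z)/Q_2(z)$, where $Q_1$ and $Q_2$ are real polynomials of degree at most $2a$, with $Q_1(0)=0$ and $Q_2(0)=1$. Define vectors $\xi_l$, zero for $l<0$, by

$$Q_2(z)\sum_l\xi_lz^l=\sum_lu_lz^l .$$

Then both $b-b_l$ and $\xi_l-u_l$ are linear combinations of $\xi_{l-1},\ldots,\xi_{l-2a}$. So $2a$ registers suffice for the convolution. Four more hold $b$, the vector $u$, and the second argument and the value of $\Phi_{j+1}$ in (2.5). The point $x$ is moved to $x+u$ and back by linear instructions.

Consequently, there is a sequence $\mathcal U$ of linear instructions and $q$ calls of $\Phi_{j+1}$ with the following properties. It neither reads nor changes $v_k$. It begins by setting all registers other than $v_i$ and $v_k$ to zero. It ends with $\Phi_j(x,v_i)$, evaluated at the initial $x$ and $v_i$, in some register $v_o$ with $o\ne k$. Since $\mathcal U$ is an operation, so is (2.9).

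In each linear instruction of $\mathcal U$, replace the matrix $A$ acting on the $w-1$ registers other than $v_k$ by $A+\epsilon I$. Denote the result by $\mathcal U_\epsilon$. For all small $\epsilon>0$, these finitely many matrices are invertible. The inverse of such an instruction is a linear instruction, and a call is inverted by changing the sign of $\lambda$. Hence $\mathcal U_\epsilon$ is invertible, and both it and its inverse have cost $q(2q)^{D-j-1}$.

Let $\mathcal E$ be the linear instruction $v_k\leftarrow v_k+\lambda v_o$. The operation

$$\mathcal U_\epsilon^{-1}\,\mathcal E\,\mathcal U_\epsilon$$

has cost $(2q)^{D-j}$. Because $\mathcal U_\epsilon$ does not involve $v_k$, this operation restores $x$ and every register other than $v_k$ exactly. To $v_k$ it adds $\lambda$ times the $o$th register of $\mathcal U_\epsilon s$. By (2.8), $\mathcal U_\epsilon\to\mathcal U$ as $\epsilon\to0$. Therefore $\mathcal U_\epsilon^{-1}\mathcal E\mathcal U_\epsilon$ converges to (2.9). □

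The programs that approximate the inner calls use all $w$ registers, including $v_k$. Their accuracy is chosen after $\epsilon$, and this choice does not affect the number of evaluations.

**Lemma 2.5.** *Let $m=4a+10$. There are an integer $K\le C_\eta\Lambda^{(1+2\eta)D}$ and real coefficients in (1.2), depending only on $\eta,r_0,\varphi_0,\ldots,\varphi_{D-1}$, such that*

$$\|x_K-x^+\|\le\tfrac14\|F(x_0)\|$$

*for every $n$, every $1$-Lipschitz $F$ and every $x_0$.*

**Proof.** By Lemma 2.4, Step 3 is performed by an operation of cost $t=h(2q)^D$. Hence some program with at most $t$ evaluations, started from $(x_0,0,\ldots,0)$, ends within $\|F(x_0)\|/8$ of $x^+$. After merging consecutive linear instructions, it has at most $t+1$ of them.

Consider the recurrence

$$d_k=\gamma_kF(x_k)+\sum_{i=1}^{2w}\beta_{k,i}d_{k-i},\qquad x_{k+1}=x_k+\alpha_kd_k .$$

Group its steps into blocks of length $w$, and let the directions in a block represent the registers. An evaluation is reproduced by one block with all $\alpha_k=0$. A linear instruction is reproduced by two blocks with all $\gamma_k=0$. The first copies the registers and uses the steplengths $\lambda_1,\ldots,\lambda_w$, and the second applies the matrix. This takes $K\le(3t+2)w$ steps.

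Replace every zero $\gamma_k$ by a small $\gamma\ne0$. By induction on $k$ and the Lipschitz condition, $x_k$ and $d_k$ change by $O(|\gamma|)\|F(x_0)\|$, uniformly in $n$, $F$ and $x_0$. Choose $\gamma$ so that $x_K$ changes by at most $\|F(x_0)\|/8$. Dividing each $d_k$ by $-\gamma_k$, and rescaling the other coefficients accordingly, gives (1.2).

Finally, (2.6) gives $2/r_0\le r_D/r_0\le\Lambda^{2D}$, so $h\le C_\eta D$. The bound on $K$ follows from (2.2). □

## 3. Convergence analysis

The analysis uses a single hypothesis on $F$.

**Assumption 3.1.** The map $F:\mathbb R^n\to\mathbb R^n$ is continuously differentiable, and $W(J(x))\subset\Omega$ for all $x\in\mathbb R^n$.

The norm of a matrix is at most twice its numerical radius. Under (2.1), the map $F$ is therefore $1$-Lipschitz and $\mu$-strongly monotone. It has a unique zero $x^*$, and the equation $F(x+u)+r_ju=b$ has a unique solution $u=S_j(x,b)$.

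In the next three lemmas, $\varphi\in[\eta,\pi/2]$ is fixed. We call $G:\mathbb R^n\to\mathbb R^n$ *sectorial* if it is continuously differentiable with bounded Jacobian, $G(0)=0$, and

$$W(G'(y))\subset\Sigma_\varphi:=\{\rho e^{i\vartheta}:\rho\ge0,\ |\vartheta|\le\varphi\}\quad\text{for all }y .$$

For $|\omega|\le\pi$, write $\widehat X(\omega)=\sum_kX_ke^{-ik\omega}$ and

$$\nu=\sqrt{\sigma^2+\omega^2},\qquad M_0(\omega)=\sqrt{\sigma^2+\omega^2\sin^2\varphi}+i\omega\cos\varphi .$$

Note that $|M_0|=\nu$.

**Lemma 3.2.** *There is a measurable function $M_1(\omega)$, depending only on $\eta$ and $\varphi$, with*

$$|\arg M_1|\le\pi/4,\qquad |M_1|\le C\nu^2/\eta, \tag{3.1}$$

*and with the following property. Let $G$ be sectorial, let $X_k=e^{\sigma k}y_k$ be square summable over $k\in\mathbb Z$, and let $Y_k=e^{\sigma k}G(y_k)$. Then*

$$\operatorname{Re}\int_{-\pi}^{\pi}(M_0+M_1)\,\widehat Y^{*}\widehat X\,d\omega\ge0 . \tag{3.2}$$

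**Proof.** First, we construct a nonnegative form. Let $H=\{(t,s):s>0\}$. For real functions $U,V\in H^1(H)$, put $\partial U=U_t-\sigma U$ and

$$B(U,V)=\int_H\bigl\{\sin\varphi\,(\partial U\,\partial V+U_sV_s)+\cos\varphi\,(U_s\,\partial V-\partial U\,V_s)\bigr\}.$$

With $|U|_\sigma^2=\int_H((\partial U)^2+U_s^2)=\int_H(|\nabla U|^2+\sigma^2U^2)$, we have

$$B(U,U)=\sin\varphi\,|U|_\sigma^2,\qquad |B(U,V)|\le|U|_\sigma|V|_\sigma .$$

Let $I_k=[k-\frac14,k+\frac14]$. For a real sequence $X\in\ell^2(\mathbb Z)$, let $\mathcal V(X)$ consist of the functions in $H^1(H)$ whose trace on each $I_k$ is $e^{\sigma(t-k)}X_k$. This is a nonempty translate of the closed subspace $\mathcal V(0)$. By the Lax–Milgram theorem, there is a unique $U_X\in\mathcal V(X)$ such that $B(U_X,\cdot)$ vanishes on $\mathcal V(0)$. Thus

$$\mathfrak b(X,Y)=B(U_X,V)\qquad(V\in\mathcal V(Y))$$

is a well-defined, bounded, shift-invariant bilinear form. It therefore equals $(2\pi)^{-1}\int M\widehat X\,\overline{\widehat Y}\,d\omega$ for some bounded function $M$.

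For the vector sequences in the statement, apply this construction to each coordinate and sum. Put $y=e^{-\sigma t}U_X$ and $V=e^{\sigma t}G(y)$. Then $y=y_k$ on $I_k$, and the chain rule shows that $V\in\mathcal V(Y)$. With $v=y_t+iy_s$, the integrand of $B(U_X,V)$ is

$$e^{2\sigma t}\{\sin\varphi\,\operatorname{Re}(v^*G'(y)v)-\cos\varphi\,\operatorname{Im}(v^*G'(y)v)\}\ge0 .$$

Hence $\mathfrak b(X,Y)\ge0$.

Second, we estimate $M$, returning to arbitrary real scalar sequences $X$ and $Y$. Put $\langle X\rangle^2=(2\pi)^{-1}\int\nu^2|\widehat X|^2d\omega$ and

$$U^0(t,s)=\frac1{2\pi}\int_{-\pi}^\pi\widehat X(\omega)e^{i\omega t-\lambda(\omega)s}\,d\omega,\qquad \lambda\sin\varphi=\sigma\cos\varphi+\sqrt{\sigma^2+\omega^2\sin^2\varphi}.$$

Integrate by parts in $B(U^0,V)$. At frequency $\omega$, the interior coefficient is

$$(\nu^2-\lambda^2)\sin\varphi+2\sigma\lambda\cos\varphi=0,$$

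and the boundary coefficient is $\lambda\sin\varphi+(i\omega-\sigma)\cos\varphi=M_0$. Consequently,

$$B(U^0,V)=\int_{\mathbb R}\Bigl(\frac1{2\pi}\int_{-\pi}^\pi M_0\widehat Xe^{i\omega t}d\omega\Bigr)V(t,0)\,dt,\qquad |B(U^0,V)|\le\langle X\rangle\|V(\cdot,0)\|_{L^2}. \tag{3.3}$$

Define $V^0$ from $Y$ in the same way, with $-\cos\varphi$ in place of $\cos\varphi$. Interchanging the arguments of $B$ changes the sign of $\cos\varphi$, so

$$|B(U,V^0)|\le\langle Y\rangle\|U(\cdot,0)\|_{L^2}. \tag{3.4}$$

The function $f(t)=U^0(t,0)$ satisfies $f(k)=X_k$ and $\|f'-\sigma f\|_{L^2}=\langle X\rangle$. For $|t-k|\le\frac12$, let

$$f_k(t)=e^{\sigma(t-k)}X_k-f(t)=-\int_k^te^{\sigma(t-t')}(f'-\sigma f)(t')\,dt' .$$

Fix a smooth cutoff $\chi$ supported in $(-\frac12,\frac12)\times[0,1)$ and equal to one on $I_0\times\{0\}$. The function $E_X=\sum_k\chi(t-k,s)f_k(t)$ satisfies

$$U^0+E_X\in\mathcal V(X),\qquad |E_X|_\sigma+\|E_X(\cdot,0)\|_{L^2}\le C\langle X\rangle .$$

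Let $Z=U_X-U^0-E_X\in\mathcal V(0)$. The Poincaré and trace inequalities on the squares $(k-\frac12,k+\frac12)\times(0,1)$ give $\|Z(\cdot,0)\|_{L^2}\le C|Z|_\sigma$. By (3.3),

$$\sin\varphi\,|Z|_\sigma^2=-B(U^0,Z)-B(E_X,Z)\le C\langle X\rangle|Z|_\sigma .$$

Thus $E=U_X-U^0$ satisfies $|E|_\sigma+\|E(\cdot,0)\|_{L^2}\le C\langle X\rangle/\eta$. Since $V^0+E_Y\in\mathcal V(Y)$,

$$\mathfrak b(X,Y)-B(U^0,V^0)=B(U^0,E_Y)+B(E,V^0)+B(E,E_Y).$$

By (3.3) and (3.4), the right side has modulus at most $C\langle X\rangle\langle Y\rangle/\eta$. The left side is the form with symbol $M-M_0$. It follows that $|M-M_0|\le C\nu^2/\eta$ almost everywhere.

Third, a sectorial map is monotone, so

$$\sum_ke^{2\sigma k}(G(y_k)-G(y_{k-1}))^T(y_k-y_{k-1})\ge0 .$$

This form in $X$ and $Y$ has the real symbol $|1-e^{\sigma-i\omega}|^2$, which lies between $\nu^2/C$ and $C\nu^2$. For a sufficiently large absolute constant $C'$, the function

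$$M_1=M-M_0+C'\eta^{-1}|1-e^{\sigma-i\omega}|^2$$

satisfies (3.1) and (3.2). □

**Lemma 3.3.** *For $|\omega|\le\pi$ and $\zeta=1+2\sigma-e^{\sigma-i\omega}$,*

$$\operatorname{Re}\bigl((M_0+M_1)\overline{P(\zeta)}\bigr)\ge\frac{\eta\sigma}{8\Lambda^2}.$$

**Proof.** The only properties of $M_1$ that we use are those in (3.1), so by conjugation we may assume that $\omega\ge0$. Then $\vartheta=\arg\zeta\in[0,\pi/2]$ and $2\omega/\pi\le|\zeta|\le2\nu$. By (2.7),

$$\arg P=2\int_Sk(\xi)\,d\xi,\qquad k(\xi)=\frac{\sin\vartheta}{2\cosh(\xi-\log|\zeta|)+2\cos\vartheta}.$$

On the real line, $k$ has integral $\vartheta$ and total variation at most one. The set $S$ occupies a fraction $\theta$ of each of $a$ consecutive intervals of length $\eta$. Hence

$$0\le\arg P\le2(\theta\vartheta+\eta)\le\pi-\varphi-\eta . \tag{3.5}$$

Also $k(\xi)\le\min\{|\zeta|e^{-\xi},e^\xi/|\zeta|\}$, so

$$\arg P\le2\min\{|\zeta|/\tau,\ \eta^3/|\zeta|\}. \tag{3.6}$$

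We have $0\le\arg M_0\le\pi/2-\varphi$ and $|M_0-\omega e^{i(\pi/2-\varphi)}|\le\sigma$. If $\omega\ge4\sigma/\eta$, then $\arg M_0\ge\pi/2-\varphi-\eta/2$. If $\omega<4\sigma/\eta$, then (3.6) gives $\arg P\le C\eta$. In either case, (3.5) and $\varphi\ge\eta$ show that $|\arg P-\arg M_0|\le\pi/2-\eta/2$. Therefore

$$\operatorname{Re}(M_0\overline P)\ge\tfrac14\eta\nu|P| .$$

If $|\zeta|\ge3\eta^3$, then $\arg P<\pi/4$ by (3.6), and so $\operatorname{Re}(M_1\overline P)\ge0$. Otherwise $\nu\le C\eta^3$, and (3.1) gives $|M_1|\le C\eta^2\nu\le\eta\nu/8$. The lemma follows because $\nu\ge\sigma$ and $|P|\ge\Lambda^{-2}$. □

For a sequence $y=(y_k)_{k\ge0}$ and $0\le R\le\infty$, put $\|y\|_R^2=\sum_{0\le k\le R}e^{2\sigma k}\|y_k\|^2$.

**Lemma 3.4.** *Let $G$ be sectorial, and let $p_k$ and $c$ be given by (2.4). If*

$$\sum_{i=0}^kp_iy_{k-i}+G(y_k)=f_k\qquad(0\le k\le R), \tag{3.7}$$

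*where $R$ is finite, then $\|y\|_R\le\Gamma\|f\|_R$ with $\Gamma=C\Lambda^2/(c\eta^2\sigma)$.*

**Proof.** We follow the continuation argument of [19]. For $t\in[0,1]$, consider (3.7) for all $k\ge0$, with $tG$ in place of $G$. Since $p_0I+tG$ is continuous and strongly monotone, there is a unique solution, and $y_k$ depends only on $f_0,\ldots,f_k$. Call $t$ *good* if $\|f\|_\infty<\infty$ always implies $\|y\|_\infty<\infty$, in the weighted norm just defined. The value $t=0$ is good, because the reciprocal of the series (2.4) is holomorphic on $|z|\le1+2\sigma$.

Let $t$ be good. Extend $y$ and $f$ by zero to negative indices, and put $X_k=e^{\sigma k}y_k$ and $Z_k=e^{\sigma k}f_k$. In Lemma 3.2, applied to $tG$, we then have $\widehat Y=\widehat Z-cP(\zeta)\widehat X$. Lemma 3.3 gives

$$\frac{c\eta\sigma}{8\Lambda^2}\|y\|_\infty^2\le\frac C\eta\|y\|_\infty\|f\|_\infty .$$

Thus $\|y\|_\infty\le\Gamma\|f\|_\infty$. Replacing $f_k$ by zero for $k>R$ shows that $\|y\|_R\le\Gamma\|f\|_R$ for every $f$ and every finite $R$.

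Now let $t'\in[0,1]$ satisfy $|t'-t|\,\Gamma\sup\|G'\|\le\frac12$. The solution for $t'$ solves the equation for $t$ with right side $f_k-(t'-t)G(y_k)$. Hence $\|y\|_R\le\Gamma\|f\|_R+\frac12\|y\|_R$ for every finite $R$, and $t'$ is good. Finitely many such steps reach $t=1$. □

**Lemma 3.5.** *Under Assumption 3.1, for $0\le j\le D$ and all $x,b\in\mathbb R^n$,*

$$\|\Phi_j(x,b)-S_j(x,b)\|\le\tfrac12\|S_j(x,b)\| .$$

**Proof.** For $j=D$, the left side is $\|F(x+S_D)-F(x)\|/r_D\le\|S_D\|/2$. Suppose that the assertion holds for $j+1$. Write $p_i=p_{j,i}$, $u^*=S_j(x,b)$ and $\bar u_k=S_{j+1}(x,b_k)$.

Since $S_{j+1}(x+u,b_k-r_{j+1}u)=\bar u_k-u$, each repetition of (2.5) at least halves $\|u-\bar u_k\|$. Therefore

$$\|u_k-\bar u_k\|\le\Lambda^{-6}\|\bar u_k\| . \tag{3.8}$$

We claim that

$$G(y)=F(x+u^*+y)-F(x+u^*)+\tfrac12r_jy$$

is sectorial with angle $\varphi_j$. Let $z\in\Omega$. If $|z-\mu|\ge r_j/\Lambda$, then $|\arg(z+r_j/2)|\le\psi(r_j/\Lambda)\le\varphi_j$. Otherwise $|\arg(z+r_j/2)|\le2/\Lambda\le\varphi_j$. This proves the claim.

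Put $y_k=\bar u_k-u^*$. The equations defining $\bar u_k$ and $u^*$, together with $r_{j+1}=p_0+r_j/2$ and $\sum_ip_i=r_j/2$, give (3.7) for $0\le k\le T$ with

$$f_k=\Bigl(\sum_{i>k}p_i\Bigr)u^*-\sum_{i=1}^kp_i(u_{k-i}-\bar u_{k-i}).$$

By (2.6), (3.8) and Young's convolution inequality,

$$\|f\|_T\le Cc\,\sigma^{-3/2}\|u^*\|+Cc\,\sigma^{-1}\Lambda^{-6}\|\bar u\|_T .$$

Moreover, $\|\bar u\|_T\le\|y\|_T+C\sigma^{-1/2}e^{\sigma T}\|u^*\|$ and $\Lambda^6\le e^{\sigma T}\le2\Lambda^6$. Lemma 3.4 now yields

$$\|y\|_T\le C\Lambda^2\eta^{-2}\sigma^{-5/2}\bigl(\|u^*\|+\Lambda^{-6}\|y\|_T\bigr).$$

The coefficient equals $C\Lambda^{9/2}\eta^{-29/2}$, which is at most $\Lambda^5$ by (2.2). Thus $\|y\|_T\le2\Lambda^5\|u^*\|$, and so $\|\bar u_T-u^*\|\le2\|u^*\|/\Lambda$. Together with (3.8), this gives $\|u_T-u^*\|\le\|u^*\|/2$. □

It remains to compare the number of levels with the Green function.

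**Lemma 3.6.** *We have $\Lambda^D\le C_\eta N^{1/(1-5\eta)}$.*

**Proof.** We may assume that $D\ge4$. Then $\mu<1/8$, since otherwise (2.6) gives $D=1$. By (2.1), the set $\Omega$ contains a segment of length $1/8$ with endpoint $\mu$. Extend $g_\Omega$ by zero on $\Omega$, so that it is continuous and subharmonic on $\mathbb C$. For $0<\rho\le1/8$, define

$$\Delta(\rho)=\{\mu+te^{i\vartheta}:0\le t\le\rho,\ \psi(\rho)\le|\vartheta|\le\pi\},\qquad A(\rho)=\max_{\Delta(\rho)}g_\Omega .$$

Comparison with the Green function of the segment gives $A(\rho)\le C$.

By convexity and symmetry, both straight sides of $\Delta(\rho)$ lie in $\Omega$. Let $\gamma=\pi/(2\pi-2\psi(\rho))\le1$. The map $z\mapsto((\mu-z)/\rho)^\gamma$ takes the corresponding open sector onto the right half of the unit disc. At a point $z'$ of this half-disc, the harmonic measure of the semicircle is at most $(4/\pi)\arctan|z'|\le2|z'|$. For $\rho'\le\rho$, we have $\Delta(\rho')\subset\Delta(\rho)$, and the maximum principle gives

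$$A(\rho')\le2(\rho'/\rho)^\gamma A(\rho). \tag{3.9}$$

Put $\rho_j=r_j\Lambda^{-3}$. For $j<D$, the bounds (2.6) give $\rho_{j+1}\le r_j/\Lambda\le1/8$. Hence $\psi(\rho_{j+1})\ge\varphi_j-2\eta$. If $\theta$ corresponds to $\varphi_j$ and $\gamma$ to $\rho_{j+1}$, then

$$2\theta\gamma\ge\frac{\pi-\varphi_j-3\eta}{\pi-\varphi_j+2\eta}\ge1-4\eta .$$

By (2.6) and (3.9),

$$A(\rho_j)\le8\Lambda^{-(1-4\eta)}A(\rho_{j+1})\le\Lambda^{-(1-5\eta)}A(\rho_{j+1}).$$

Finally, $\rho_4\ge\Lambda^{0.6}\mu/6\ge\mu$, so $0\in\Delta(\rho_4)$. Therefore $g\le C\Lambda^{-(1-5\eta)(D-4)}$, which proves the lemma. □

**Theorem 3.7.** *Let $0<\delta\le1/2$. There are an integer $m\le C\delta^{-2}\log(1/\delta)$ and a constant $C_\delta$, both depending only on $\delta$, with the following property. For every $\Omega$ as in Section 1, there are an integer*

$$K\le C_\delta(1+1/g)^{1+\delta}$$

*and real coefficients $\alpha_k,\beta_{k,1},\ldots,\beta_{k,m}$, periodic in $k$ with period $K$, such that the recurrence (1.2) satisfies*

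$$\|F(x_{jK})\|\le2^{-j}\|F(x_0)\|\qquad(j=0,1,\ldots)$$

*for every $n$, every $F$ satisfying Assumption 3.1 and every $x_0\in\mathbb R^n$.*

**Proof.** Normalise as in (2.1), and take $\eta=\min\{\eta_0,\delta/9\}$. Let $u=S_0(x,0)$, so that $F(x+u)=-r_0u$. Strong monotonicity gives

$$-r_0u^T(x+u-x^*)\ge\mu\|x+u-x^*\|^2 .$$

It follows that

$$\|u\|\le\|x-x^*\|,\qquad \|x+u-x^*\|\le\frac{r_0}{r_0+\mu}\|x-x^*\|\le\tfrac14\|x-x^*\| .$$

By Lemma 3.5, each update in Step 3 multiplies $\|x-x^*\|$ by at most $3/4$. Since $(3/4)^h\le r_0/2\le\mu/4$,

$$\|F(x^+)\|\le\|x^+-x^*\|\le\tfrac14\mu\|x_0-x^*\|\le\tfrac14\|F(x_0)\| .$$

The recurrence of Lemma 2.5 therefore satisfies $\|F(x_K)\|\le\|F(x_0)\|/2$. Its length is $m=4a+10\le C\delta^{-2}\log(1/\delta)$, and Lemma 3.6 gives

$$K\le C_\eta N^{(1+2\eta)/(1-5\eta)}\le C_\delta N^{1+\delta}.$$

For $0\le k<K$, we may take $\beta_{k,i}=0$ whenever $i>k$. Repeating the coefficients periodically then restarts the recurrence every $K$ steps. □

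As in [13, 15], the residual norm can be used to select among trial points. This removes the need to know $\Omega$, or whether it is $F$ or $-F$ that is monotone.

**Corollary 3.8.** *For $0<\delta\le1/2$, there is a deterministic method that depends only on $\delta$ and stores $O(\delta^{-2}\log(1/\delta))$ vectors, with the following property. Under Assumption 3.1, it reduces the residual by any factor $\varepsilon\in(0,1/2]$ in at most*

$$C_\delta\bigl((1+|\log L|)N\bigr)^{1+\delta}\log(1/\varepsilon)$$

*evaluations, where $L=\max_{z\in\Omega}|z|$ before normalisation.*

**Proof.** Take $\eta$ as above. A cycle is specified by the scale factor $\pm2^i$ and the list $(r_0,\varphi_0,\ldots,\varphi_{D-1})$. Here $r_0$ is a power of two in $[2\Lambda^{-2D},1/6]$, and the angles form a nonincreasing sequence in a fixed set of at most $2/\eta$ values. For each $D$, there are thus at most $C_\eta D(D+1)^{2/\eta}\le C_\eta\Lambda^{\eta D}$ lists.

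Order all cycles by $(1+|i|)\Lambda^D$. Save the current point and run the cycles from it in this order, until one halves the residual. Accept that point and begin again. By Lemma 2.5, the cycles with $(1+|i|)\Lambda^D\le V$ together use at most

$$\sum_{\Lambda^D\le V}4V\Lambda^{-D}\cdot C_\eta\Lambda^{(1+3\eta)D}\le C_\eta V^{1+3\eta}$$

evaluations. By Lemma 3.6, the cycle constructed for $\Omega$ is among them when $V=C_\eta(1+|\log L|)N^{1/(1-5\eta)}$. Since $(1+3\eta)/(1-5\eta)\le1+\delta$, the result follows. □

## 4. Optimality

The following lower bound is classical in substance; see [20] and, for methods confined to the span of the residuals, [2]. We include a proof in the form needed here.

**Proposition 4.1.** *Fix $\Omega$ and $k\ge1$, and let $n$ be sufficiently large. For every deterministic method that uses at most $k$ evaluations, there is an affine $F$ satisfying Assumption 3.1 such that $\|F(0)\|=1$ and the output $x$ has $\|F(x)\|\ge e^{-kg}$.*

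**Proof.** The Bernstein–Walsh inequality [23] states that $|p(0)|\le e^{kg}\max_\Omega|p|$ for polynomials of degree at most $k$. By the Hahn–Banach theorem, evaluation at zero on these polynomials is represented by a measure on $\Omega$ of total variation at most $e^{kg}$. Normalising its variation gives a probability measure $\lambda$ with

$$\int|p|^2\,d\lambda\ge e^{-2kg}\qquad(\deg p\le k,\ p(0)=1).$$

By Carathéodory's theorem, we may take $\lambda$ to have finite support.

For each atom $z$, take the real $2\times2$ matrix of multiplication by $z$ and a vector of squared length $\lambda(\{z\})$. Add a block that is a multiple of the identity by a real point of $\Omega$, with the zero vector. Let $z_1,\ldots,z_{k+1}$ be orthonormal vectors in this last block. The direct sum gives a normal matrix $A$ and a unit vector $b$ with $W(A)\subset\Omega$ and $\|p(A)b\|\ge e^{-kg}$ for all real $p$ as above.

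Let $\mathcal K_j=\operatorname{span}\{b,\ldots,A^{j-1}b\}$ and $\mathcal Z_j=\operatorname{span}\{z_1,\ldots,z_j\}$. We construct an orthogonal matrix $Q$ while answering the queries for $F(x)=Q(AQ^Tx-b)$. Before query $j$, the isometry $Q$ is defined on $\mathcal K_{j-1}+\mathcal Z_{j-1}$. Choose $Qz_j$ so that the query point lies in $Q(\mathcal K_{j-1}+\mathcal Z_j)$, and extend $Q$ isometrically to $\mathcal K_j+\mathcal Z_j$. This determines the answer.

Treat the output as query $k+1$ and complete $Q$. Then $Q^Tx\in\mathcal K_k+\mathcal Z_{k+1}$. The component of $Q^TF(x)$ orthogonal to the last block is $-p(A)b$, for some real $p$ with $\deg p\le k$ and $p(0)=1$. □

Thus the exponent $1+\delta$ in Theorem 3.7 cannot be replaced by any number less than one, even with unlimited storage.

**Example 4.2.** For $0\le\varphi\le\pi/2$ and $\kappa\ge2$, let

$$\Omega=\{z\in\Sigma_\varphi:\operatorname{Re}z\ge1,\ |z|\le\kappa\},\qquad \gamma=\frac{\pi}{2\pi-2\varphi}.$$

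Put $\Sigma=\Sigma_\varphi\cap\{|z|\le1\}$. Straightening the corner by $z\mapsto(-z)^\gamma$ and reflecting shows that $g_\Sigma(-t)$ is comparable to $t^\gamma$ for $0<t\le1$. Now $1+(\kappa-1)\Sigma\subset\Omega\subset\kappa\Sigma$, and Harnack's inequality compares $g_\Omega(0)$ with $g_\Omega(-1)$. Hence $g$ is comparable to $\kappa^{-\gamma}$.

For $\varphi=\pi/4$, for instance, a recurrence whose length is independent of $\kappa$ uses $O_\delta(\kappa^{2/3+\delta}\log(1/\varepsilon))$ evaluations on all these nonlinear systems. No deterministic method has a dimension-free bound with exponent below $2/3$.

**Remark 4.3.** Storage is measured here in vectors of real numbers, as is usual for short recurrences. The nested scalings in Lemma 2.4 produce coefficients of extremely different sizes, and we make no claim of stability in floating-point arithmetic. Our length $m$ grows as $\delta\to0$. We do not know whether one fixed length, in particular the length $m=1$ used in [13], suffices for every $\delta>0$.
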